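# Noise Is Necessary for Exponential Capacity in Locally Connected Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal noise is known to improve recall in certain associative memories of exponential capacity. Such results compare a network with a noiseless copy of itself, and so leave open whether a better noiseless design would do just as well.

We show that for Hopfield networks with short-range connections, no such design exists. In every dimension, a noiseless network that corrects a growing number of errors stores a vanishing number of bits per neuron, whatever its weights and hidden neurons. The same holds for Boltzmann machines at every temperature. With uniform or Gaussian internal noise, in contrast, networks on a line attain the Shannon capacity of the binary symmetric channel. They recall exactly, in polynomial time, from any initial state of their hidden neurons, and they also correct a linear number of adversarial errors. Exponential capacity thus depends on both the presence and the distribution of the noise.

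## I. Introduction

An associative memory retrieves a stored pattern from a corrupted cue. The classical model is a network of threshold neurons with symmetric weights [2]. With Hebbian weights, $n$ neurons hold on the order of $n/\log n$ random patterns [3]. Structured pattern sets raise this number to an exponential in $n$, as in error-correcting codes [1], [5].

Biological neurons are noisy. Karbasi, Salavati, Shokrollahi and Varshney [1] found that uniformly distributed internal noise helps a memory of exponential capacity escape from stopping sets, and proposed that neural variability has a function. The strongest evidence for this proposal would be a memory task that a noisy network performs and that *every* noiseless network of the same kind fails.

We give such a task, under one physical restriction: connections have bounded length. Let $p$ be the fraction of corrupted bits in the cue and $h_2$ the binary entropy. We determine the number of bits that can be stored per neuron, counting hidden neurons. The answer is the same in every dimension.

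| Internal noise | Capacity |
|---|---|
| none | $0$ |
| logistic (Boltzmann machine) | $0$ |
| uniform | $1-h_2(p)$ |
| Gaussian | $1-h_2(p)$ |

On a line, if a constant fraction of arbitrary errors must be corrected, networks of the first two kinds store only a bounded number of patterns.

Noiseless and Boltzmann networks relax toward an equilibrium governed by a local energy, and a local energy cannot single out the words of a good code. Uniform or Gaussian noise can keep a network out of equilibrium. Many weakly coupled neurons fluctuate together far more often than one strongly coupled neuron fails. We use these collective fluctuations to drive a decoder that runs perpetually and occupies an arbitrarily small fraction of the network.

### A. Related Work

The closest work is [1], from which we take the question and the uniform noise model. Its theorem on the benefit of noise concerns one architecture, whose recall procedure includes a scheduler that undoes unsuccessful updates. Here threshold updates at random times are the only operations.

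Hillar and Tran [4] robustly store $2^{\Theta(\sqrt n)}$ patterns in a Hopfield network. Chaudhuri and Fiete [5] obtain a positive rate and correct a linear number of errors. Their wiring is an expander, which cannot be laid out with bounded range in a fixed dimension.

Bravyi, Poulin and Terhal [6] bound the rate of codes defined by local constraints. Theorem 1 uses their partition of the lattice. Our patterns need not satisfy local constraints or be fixed points, so we replace their splicing of codewords by a stationarity argument. Active dynamics is known to evade such bounds. Gács [7] stores a positive density of information in a one-dimensional cellular automaton, and Gidney and Bergamaschi [8] do so with quantum circuits. Those systems tolerate a constant rate of faults, which ours does not. Their update rules are freely designed, and noise is only an obstacle to them.

It is known that Gaussian threshold noise generally violates detailed balance [9], and that noiseless symmetric networks can simulate terminating computations [10]. Our construction borrows concatenated, product and expander codes [11]–[13], edge-reversal scheduling [14], and coincident addressing [15]. The use of mutually inhibiting hidden neurons, one for each local configuration, follows [5].

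## II. Associative Memory Model

### A. Notation and basic structure

A network has $n$ neurons with states $s_i\in\{0,1\}$, real thresholds $\theta_i$, and real weights with $W_{ij}=W_{ji}$ and $W_{ii}=0$. The *field* on neuron $i$ is $h_i=\sum_jW_{ij}s_j-\theta_i$. It equals the change in

$$H(s)=\sum_{i<j}W_{ij}s_is_j-\sum_i\theta_is_i$$

when $s_i$ goes from $0$ to $1$. Since $s_i^2=s_i$, every quadratic polynomial $H$ specifies a network.

The network has *range* $r\ge1$ in dimension $D$ if its neurons occupy distinct points of $\mathbb Z^D$ and $W_{ij}=0$ whenever their $\ell_\infty$ distance exceeds the integer $r$.

Some neurons are *pattern neurons*, and the rest are *hidden*. The stored patterns form a set $\mathcal X$ of states of the pattern neurons. The rate is $n^{-1}\log_2|\mathcal X|$.

### B. Noise model

Each neuron is updated at the times of its own rate-one Poisson clock. It takes the value $1$ if $h_i+\zeta>0$ and the value $0$ otherwise. The *internal noise* $\zeta$ is drawn independently at each update. We consider $\zeta=0$ and centered logistic, uniform and Gaussian laws. The scale of the noise can be absorbed into the weights.

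The initial state of the pattern neurons is the *cue*. A *$p$-noisy cue* for $x$ is obtained by flipping each bit of $x$ independently with probability $p\in(0,1/2)$.

### C. Recall

Hidden neurons start in an arbitrary state, so no outside agent prepares the network for a query. We say that $\mathcal X$ is stored with *radius* $\rho$ if each $x\in\mathcal X$ has a time $T$ with the following property. From every initial state whose cue is within Hamming distance $\rho$ of $x$, the pattern neurons equal $x$ at time $T$ with probability greater than $1/2$.

Fix $D$ and a noise law. The *capacity* $C(p)$ is the supremum of rates achieved by sequences of networks with $n\to\infty$, bounded range and radius tending to infinity, in which every pattern is recalled from a $p$-noisy cue, at a common time, with probability $1-o(1)$.

## III. Pattern Retrieval Capacity

**Theorem 1.** *Suppose a network of range $r$ in dimension $D$, with no noise or with logistic noise, stores $\mathcal X$ with radius $\rho\ge1$. Then, whatever its weights,*

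$$\log_2|\mathcal X|\le \frac{D\,r\,n}{\rho^{1/D}}.$$

*Proof.* First let $\Pr(\zeta\le t)=1/(1+e^{-\beta t})$. The Gibbs measure $\mu\propto e^{\beta H}$ is then stationary.

Put $\ell=\lfloor\rho^{1/D}\rfloor+r$ and choose $r$ consecutive residues modulo $\ell$. Let $S$ be the set of neurons with some coordinate among these residues. By averaging over the choice, we may assume $|S|\le Drn/\ell$. The other neurons lie in cubes of at most $\rho$ sites, with no connections between cubes. Under $\mu$, the cubes are independent given the state of $S$.

Fix $x\in\mathcal X$. Let $E$ be the event that the pattern neurons equal $x$. Let $F$ be the event that they agree with $x$ on $S$ and disagree with it in exactly one cube. Every state in $E\cup F$ leads to $E$ at time $T$ with probability greater than $1/2$. By stationarity,

$$\mu(E)>\tfrac12\big(\mu(E)+\mu(F)\big).$$

Hence some state $g$ of $S$ satisfies $\mu(F\mid g)<\mu(E\mid g)$. In particular, $g$ agrees with $x$ on the pattern neurons of $S$.

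Let $q_j$ be the probability, given $g$, that the pattern neurons in cube $j$ agree with $x$. Independence gives

$$\sum_j\frac{1-q_j}{q_j}=\frac{\mu(F\mid g)}{\mu(E\mid g)}<1.$$

So every $q_j$ exceeds $1/2$, and $g$ determines $x$. Therefore $|\mathcal X|\le2^{|S|}$.

If $\zeta=0$, raise the thresholds slightly so that no field vanishes. This does not change the dynamics. The transition rates are now the limits of the logistic rates as $\beta\to\infty$. Storage with radius $\rho$ consists of finitely many strict inequalities on transition probabilities at fixed times. It therefore persists for large $\beta$, and the first case applies. ∎

Our main result is that other noise laws remove this obstruction completely.

**Theorem 2.** *Let $0<p<1/2$ and $R<1-h_2(p)$. In each case below there are constants $r$ and $\alpha>0$ and, for infinitely many $n$, a network of range $r$ on the line with $|\mathcal X|\ge2^{Rn}$ and a time $T=n^{O(1)}$, such that the following holds.*

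*Take any $x\in\mathcal X$ and any initial hidden state. Let the cue be $p$-noisy, or any word within distance $\alpha n$ of $x$. Then, with probability $1-o(1)$ uniformly in these choices:*

1. *For noise uniform on $[-1,1]$, the pattern neurons equal $x$ at all times $t\ge T$. The weights are integers bounded independently of $n$.*
2. *For standard Gaussian noise and any $K>1$ fixed in advance, the pattern neurons equal $x$ at all times in $[T,T^K]$. The weights and thresholds are $O(\sqrt{\log n})$.*

The proof occupies Sections IV and V.

**Corollary.** *In every dimension, $C(p)=0$ with no noise or logistic noise, and $C(p)=1-h_2(p)$ with uniform or Gaussian noise.*

*Proof.* A network with a fixed initial hidden state is a randomized decoder for a code of length at most $n$. So Shannon's converse [16] gives $C(p)\le1-h_2(p)$. The rest follows from Theorems 1 and 2. ∎

The order $\sqrt{\log n}$ in the Gaussian case cannot be reduced. Suppose all fields are bounded by $B$. During the last time unit, each pattern neuron is independently forced to the wrong value with probability at least $(1-e^{-1})\Pr(\zeta>B)$. Exact recall of $\Omega(n)$ bits then requires $B=\Omega(\sqrt{\log n})$.

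With bounded integer weights, noiseless networks fail even if only random errors are considered. The next result is proved in Appendix B.

**Theorem 3.** *For all $D,r,B$ and $p\in(0,1/2)$ there is $\epsilon_0>0$ with the following property. No noiseless network of range $r$ in dimension $D$, with integer weights bounded by $B$, has two distinct patterns that are each reached from a $p$-noisy cue with probability greater than $1-\epsilon_0$ for every initial hidden state.*

## IV. Architecture and Recall Algorithms

The pattern neurons form blocks that hold their contents passively. A much smaller chain of hidden cells repeatedly reads the blocks, decodes them and rewrites them one at a time. We describe these parts first, and then give the weights that implement them.

### A. The pattern set

For a word $y$ of even length $b$, let $\sigma(y)$ be its number of ones minus $b/2$. Call $y$ *balanced* if $\sigma(y)=0$.

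Let $\mathcal A$ be a set of balanced words. A word *decodes to* $a\in\mathcal A$ if $a$ is its unique nearest word in $\mathcal A$. It is *good for* $a$ if every word within distance $|\sigma(y)|$ of it decodes to $a$. In particular, $a$ is good for itself.

**Lemma 1.** *Let $0<R'<1-h_2(p)$. There is $\delta>0$ such that, for every large even $b$, there are a set $\mathcal A$ of balanced words of length $b$ and, for infinitely many multiples $m$ of $b^3$, a set $\mathcal X\subseteq\mathcal A^m$ with $|\mathcal X|\ge2^{R'bm}$, satisfying the following.*

*(a) A $p$-noisy copy of any $a\in\mathcal A$ is good for $a$ with probability at least $1-\delta$.*

*(b) Suppose all but at most $3\delta m$ of $m$ given blocks decode to the corresponding blocks of $x\in\mathcal X$. Then a Turing machine with read access to them computes any requested bit of $x$ in polynomial time, using $o(m)$ bits of advice and workspace.*

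This is a standard concatenation, given in Appendix A. From now on, $b$ is a large constant power of two.

### B. Storage

The pattern neurons form $m$ *blocks* of $b$ neurons. A *row* consists of $b$ blocks, and a *unit* consists of $b^2$ rows.

Put $L=1+3\log_2b$. Each unit has $b+L$ hidden *control* neurons, which hold a word $c\in\{0,1\}^b$ and an address $u\in\{0,1\}^L$. The blocks $B$ of the unit have distinct addresses $u_B$, all with first bit $1$.

Let $d_B$ be the Hamming distance from $u$ to $u_B$. This is an affine function of $u$. Block $B$ is *selected* if $d_B=0$. In any state, at most one block per unit is selected.

Write $y_B$ for the state of $B$ and $\sigma_B=\sigma(y_B)$. Define

$$H_0=\sum_B\Big(-(L+1)\sigma_B^2+(L+1-2d_B)\sigma_B+\sum_{j=1}^b(2c_j-1)y_{B,j}\Big),$$

where $c$ and $u$ are those of the unit containing $B$. The field that $H_0$ exerts on $y_{B,j}$ is the odd integer

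$$-2(L+1)(\sigma_B-y_{B,j})-2d_B+2c_j-1.\tag{1}$$

**Lemma 2.** *Suppose pattern neurons follow the sign of (1). While a block is unselected, each flip reduces $|\sigma_B|$, and the block is at rest exactly when it is balanced. A selected block with fixed $c$ comes to rest after at most $2b$ flips. If $c$ is balanced, it rests at $c$.*

*Proof.* The field (1) is positive if $\sigma_B-y_{B,j}<0$ and negative if $\sigma_B-y_{B,j}>0$. In the remaining case it is positive exactly when $B$ is selected and $c_j=1$. This proves the first claim.

In a selected block, at most $b/2$ flips bring $\sigma_B$ into $\{0,1\}$. At $\sigma_B=0$, exactly the zeros with $c_j=1$ can flip. At $\sigma_B=1$, exactly the ones with $c_j=0$ can flip. Each such flip reduces the distance to $c$. If $c$ is balanced, one is available unless $y_B=c$. ∎

### C. Recall algorithms

There is one *cell* for each row. These cells are preceded by $O(\log m)$ extra cells, grouped into whole units without pattern neurons. Number all cells $1,\dots,N$. For large $m$ we have $N\le2m/b$.

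Cell $i$ has the following hidden neurons, called *latches*:

- a parity bit $\pi_i$;
- two registers, of which the one indexed by $\pi_i$ is the *content* and the other is the *spare*;
- a probe bit $\tau_i$ and a control bit $\kappa_i$.

The control neurons of a unit are the bits $\kappa_i$ of its first $b+L$ cells. The content of a cell includes a desired value for $\tau_i$, and possibly an *order* giving a value for $\kappa_i$.

Read row $i$ as a binary number $Y_i$, with $Y_i=0$ for an extra cell. Read the $b^2$ probe bits of its unit as a binary number $U_i$. The *comparison bit* $\chi_i$ is $1$ if $Y_i\ge U_i$ and $0$ otherwise. It is a function of the state and has no neuron of its own.

The next content $\Phi_i$ is a function of $\kappa_i$, $\chi_i$ and the contents of cells $i-1,i,i+1$. Cell $i$ is *ready* if $\pi_{i-1}\ne\pi_i=\pi_{i+1}$, ignoring conditions on missing neighbors.

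**Algorithm 1 (moves of cell $i$).**

1. If $\tau_i$ differs from its desired value, or $\kappa_i$ from an ordered value, flip that bit.
2. If the cell is ready and the spare differs from $\Phi_i$, flip a differing bit of the spare.
3. If the cell is ready, move 1 is unavailable and the spare equals $\Phi_i$, flip $\pi_i$. We say that the cell *fires*.

Some move is always available. Indeed, the first cell with $\pi_i=\pi_{i+1}$ is ready, and cell $N$ is ready if there is no such cell.

We specify the functions $\Phi_i$ by the effect of a *sweep*, in which cells $1,\dots,N$ fire in order.

**Algorithm 2 (one sweep).**

1. Cells $1,\dots,\lambda$ increment a binary counter modulo $2^\lambda$. Cell $\lambda+1$, the *source*, raises a *reset* flag and a *permit* flag if the counter overflows, and lowers both otherwise. All these cells are extra cells, and their new contents contain no order.
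2. Every later cell copies both flags from its left neighbor and clears its order. There is one exception: a cell that receives a permit while it carries a *mark* $v\in\{0,1\}$ takes the order $v$ and lowers its own permit.
3. If the reset flag is raised, the later cells restore the initial configuration of a Turing machine, which has no marks. Otherwise they advance the machine by one step.

The machine is a fixed universal one. Each later cell holds one tape square, the previous value of that square for use by its right neighbor, and copies of $\kappa_i$ and $\chi_i$. The machine can read these copies, and it can write marks and desired probe values. Its program and advice belong to the initial configuration, which is built into the functions $\Phi_i$. The register size is therefore an absolute constant.

The program first waits $3N$ steps. Whenever it needs a row, it finds $Y_i$ by binary search with the probes, waiting $2N$ steps before and after each comparison. It evaluates bits of the decoded pattern $\hat x$ by Lemma 1(b). It then marks at most one control bit, as follows, and halts.

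- **Release.** If some block is selected, mark the first address bit of its unit with $0$.
- **Repair.** Otherwise, let $B$ be the first block that differs from $\hat x$, if there is one. Mark one control bit of its unit for a change toward $(c,u)=(\hat x_B,u_B)$, leaving the first address bit for last.

Choose $\lambda=O(\log m)$ so that $2^\lambda$ exceeds the running time by at least $2N$.

### D. Weights

Split Algorithm 1 into *rules*. There is one rule for each assignment to the latches of cells $i-1,i,i+1$, each value of $\chi_i$, and each flip then allowed. Rule $e$ sets a target latch $z_e$ to a value $v_e$. It *reads* the latches of those three cells and the probes of its unit. An absolute constant $\Delta$ bounds both the number of latches and the number of rules in a cell.

Each rule has an affine, odd-integer-valued *guard*

$$f_e=\pm\big(2(Y_i-U_i)+1\big)-2^{b^2+1}\cdot\#\{\text{latches that violate the assignment}\}.$$

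The sign is positive if the rule requires $\chi_i=1$. In this expression we replace $z_e$ by the constant $1-v_e$. The rule applies exactly when $z_e\ne v_e$ and $f_e>0$.

Add a *twin* neuron $z'$ for each latch $z$, and a *rule neuron* $w_e$ for each rule. Choose three integers, depending only on $b$:

- $\Gamma$ exceeds the sum of the absolute coefficients of any pattern neuron in all guards.
- $G$ exceeds every $|f_e|$, and also the absolute field that $\Gamma H_0+\sum_ew_ef_e$ can exert on any latch.
- $A=2G\Delta+1$.

Let $M$ be a positive integer, to be fixed later. Group consecutive units into *districts* of bounded size, each with at least $AM$ cells. Distinct rules in the same or adjacent districts are *rivals*, written $e\sim e'$.

Each district has a *pool* of $AM$ further neurons. Its level $P\in[0,A]$ is the number of active pool neurons divided by $M$. Write $P_e$ for the level in the district of $e$.

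With $[\cdot]$ denoting an indicator, the network is defined by

$$
\begin{aligned}
\frac HM={}&\Gamma H_0+A\sum_z[z=z']-(A+2G)\sum_{\{e,e'\}:\,e\sim e'}w_ew_{e'}-\frac12\sum_{\text{pools}}P\\
&+\sum_ew_e\Big(f_e+P_e-A+(A+G)[z_e=v_e]-2G[z'_e=v_e]\Big).
\end{aligned}\tag{2}
$$

This polynomial is quadratic, and its weights are integers bounded independently of $m$. Connections join only equal or adjacent districts, so listing the neurons district by district gives a network of bounded range on the line. There are at most $(3\Delta+1)N=O(m/b)$ hidden neurons, against $bm$ pattern neurons.

## V. Recall Performance Analysis

Call an update *tame* if $|\zeta|<M$. Divide time into *rounds* of length $\ln^2n$. A round is *regular* if every neuron is updated in it at least once and at most $\ln^3n$ times. Let $t_0$ be the end of round 4.

### A. Execution of the rules

By (2) and the choice of constants, tame updates behave as follows.

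- A pattern neuron follows the sign of (1).
- A twin copies its latch.
- A latch follows the majority of the active rule neurons that target it. In a tie, including when none is active, it copies its twin.
- A rule neuron with an active rival turns off.

If $w_e$ has no active rival, its field divided by $M$ is given by this table.

| | $z'_e\ne v_e$ | $z'_e=v_e$ |
|---|---|---|
| $z_e\ne v_e$ | $f_e+P_e-A$ | $f_e+P_e-A-2G\le-1$ |
| $z_e=v_e$ | $f_e+P_e+G\ge1$ | $f_e+P_e-G$ |

Call a flip of a latch *legal* if a rule prescribing it applied at an earlier moment and no latch read by that rule has changed in between. A legal flip is thus a move of Algorithm 1, except that the row may have changed since it was compared.

**Lemma 3.** *Suppose all updates are tame and the first four rounds are regular. From any initial state, at most $2\Delta(\Delta+1)N$ latch flips are illegal, and none of these occurs after $t_0$.*

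*Proof.* A rule neuron can turn on only when no rival is active, and no rival can then turn on while it stays active. Two simultaneously active rivals must therefore both have been active since time $0$. The first of them to be updated turns off. So no two rivals are active after round 1.

Call a latch $z$ *settled* from the first time at which $z=z'$ and no rule neuron targeting $z$ is active. Call its flips up to that time *early*.

*Early flips.* As long as some rule neuron targeting $z$ has been active since time $0$, the set of active neurons targeting $z$ only shrinks. It takes at most $\Delta$ nonempty values, and $z$ flips at most once for each.

When this set is first empty, either $z$ is settled or $z\ne z'$. In the second case, consider the next change among $z$, $z'$ and the neurons targeting $z$. A flip of $z$ or $z'$ settles $z$. By the table, the only alternative is the activation of a rule with $v_e=z$. That neuron holds $z$ fixed and stays on at least until $z'=z$, so no further early flip occurs. Thus $z$ has at most $\Delta+1$ early flips.

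Suppose a neuron $w_e$ targeting $z$ remains active from time $0$ to the end of round 2. Then $z=v_e$ by that time, and again no further early flip occurs. Otherwise, the change just considered happens by the end of round 3, because $z'$ is updated in that round. So there are no early flips after round 3.

*Other flips.* Let $z$ be settled, and let a neuron $w_e$ targeting it turn on while $z=z'$. If $z=v_e$, the latch and twin do not change. If $z\ne v_e$, the table and $P_e\le A$ force $f_e>0$, so the rule applies. Should $z$ then flip, $w_e$ stays on until $z'$ follows. In every case $z=z'$ when $w_e$ turns off. By induction, every later flip of $z$ arises in this way.

Such a flip is illegal only if another latch read by $e$ changed while $w_e$ was on. The rules targeting that latch are rivals of $e$ and were inactive, so the change was an early flip. The rules reading a given latch are pairwise rivals. Hence each early flip spoils at most one activation, which flips its target by the end of round 4 or not at all. Summing over at most $\Delta N$ latches gives the bound. ∎

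The next lemma is the only place where the presence of noise is used.

**Lemma 4.** *Let the noise be symmetric, with $\Pr(|\zeta|<M)\ge1/2$, and put $\omega=\Pr(1/2<\zeta<M)$. From any state in which no two rivals are active, some latch flips within one time unit with probability at least*

$$q=c_0\,\omega^{4AM},$$

*where $c_0>0$ does not depend on $n$.*

*Proof.* Some rule $e$ applies. Consider its district and the adjacent districts. Require their neurons to make exactly the following updates during the time unit, all tame and in this order:

1. every twin;
2. every pool neuron, with $\zeta<-1/2$;
3. every rule neuron;
4. every pool neuron in the district of $e$, with $\zeta>1/2$;
5. $w_e$, and then $z_e$.

Step 1 makes the twins agree with their latches. The field on a pool neuron is the number of active rule neurons in its district minus $1/2$, which is $\pm1/2$. So step 2 empties the pools. By the table, step 3 turns off all rule neurons in these districts. Step 4 gives $P_e=A$. In step 5, $w_e$ turns on and $z_e$ flips.

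A bounded number of neurons is involved, and at most $4AM$ pool updates are prescribed. This gives the stated probability. ∎

### B. Recovery from an arbitrary hidden state

The initial hidden state may describe many inconsistent computations, each about to overwrite data. The permits limit the damage that they can do.

**Lemma 5.** *For sufficiently large $b$ there is a constant $\gamma\ge1$, independent of $M$, such that the following holds for large $n$. Suppose all but at most $2\delta m$ blocks of the cue are good for the corresponding blocks of $x$. If updates are tame and rounds are regular, the pattern neurons equal $x$ once $n^\gamma$ latch flips have occurred after $t_0$. They then remain equal to $x$ for as long as updates are tame.*

*Proof.* **Step 1: the cells perform sweeps.** At time $t_0$, assign heights

$$\eta_1=0,\qquad \eta_{i+1}=\eta_i-[\pi_i\ne\pi_{i+1}],$$

and increase $\eta_i$ by one whenever cell $i$ fires. All later flips are legal, so $\eta_i-\eta_{i+1}=[\pi_i\ne\pi_{i+1}]$ continues to hold. Thus no cell is higher than cell 1, and any two heights differ by less than $N$.

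A cell fires to height $\eta$ using its left neighbor's content at height $\eta$, and its own and its right neighbor's contents at height $\eta-1$. The contents at heights $1,2,\dots$ are therefore those of successive sweeps. Among these sweeps, resets occur at heights $\eta^*+j2^\lambda$, $j\ge0$, for some $1\le\eta^*\le2^\lambda$.

**Step 2: few blocks are damaged.** Count one *token* for each order that differs from its control bit. Count another for each cell $i$ with $\lambda<i<N$ whose permit is raised and for which $\pi_i\ne\pi_{i+1}$. There are at most $2N$ tokens at time $0$, and their number changes as follows.

- An illegal flip adds at most three.
- A legal flip of a control bit removes one.
- A legal firing of the source adds at most one, and only if its new permit is raised.
- Any other legal firing creates at most one, and only by consuming the permit token of its left neighbor.
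- The remaining legal flips have no effect.

Consider the time until cell 1 reaches height $\eta^*+2^\lambda$. The source fires at most $4\ln^3n$ times before $t_0$, and at most $\lambda$ more times before reaching height $0$. After that it raises its permit once. By Lemma 3, the control bits flip at most $C_1N$ times in this whole period, where $C_1$ is an absolute constant.

Let $\mathcal E$ be the set of blocks selected at some moment of this period. At most one block per unit is selected initially, and each control flip selects at most one more. So, for large $b$,

$$|\mathcal E|\le(C_1+1)N\le\frac{2(C_1+1)m}{b}\le\delta m.\tag{3}$$

**Step 3: the machine reads correctly.** Consider the run between resets at heights $\eta\ge\eta^*$ and $\eta+2^\lambda$. A cell executes its order before it fires again. Once cell 1 has height $\eta+N$, every cell has passed height $\eta$. The control bits are then constant until cell 1 reaches $\eta+2^\lambda$.

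Cell 1 fires at most $\ln^3n$ times per round. So more than $2b$ complete rounds pass while it climbs from $\eta+N$ to $\eta+2N$. A block that is not at rest flips in every regular round. By Lemma 2, all blocks are at rest by the end of this interval.

The machine starts reading after $3N$ steps and halts at least $2N$ steps before the next reset. Since heights differ by less than $N$, all its readings are taken while the pattern and control neurons are constant. For the same reason, the waits around each comparison ensure that all probes have their desired values. The machine thus reads the true state.

**Step 4: all blocks are repaired.** We claim that in every such run, each block outside $\mathcal E$ equals either its block of $x$ or the balanced word to which its cue relaxed. By Lemma 2, the latter word lies within $|\sigma|$ of the cue block. By (3), the claim implies that all but $3\delta m$ blocks decode correctly, and hence that $\hat x=x$.

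The claim holds in the first run by the definition of $\mathcal E$. The first runs release any blocks that are still selected, and these belong to $\mathcal E$. Afterwards a block $B$ becomes selected only through a repair, with $c=\hat x_B=x_B$. By Lemma 2 it equals $x_B$ in the next run, and it does not change when released. This proves the claim by induction.

Each wrong block is repaired and released within $b+L+1$ runs. After $O(m)$ runs, the machine sees $x$ with no block selected. It then places no mark, and neither does any later run. From this point the blocks are permanently at rest, so regularity is no longer needed.

**Step 5: polynomially many flips suffice.** The process above uses $O(m2^\lambda)$ sweeps, and hence polynomially many firings. Between firings of a cell, its probe and control bits flip at most once each. By Lemma 2, the pattern neurons make $O(m)$ flips, plus $O(1)$ for each control flip. Each pattern or probe flip changes $O(1)$ comparison bits.

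While a cell is ready, its neighbors cannot fire. Its spare therefore makes $O(1)$ flips for each firing and each change of $\kappa_i$ or $\chi_i$, plus $O(1)$ initially. So the number of latch flips after $t_0$ is $O(m+\text{number of firings})$. None of these bounds depends on $M$. ∎

### C. Proof of Theorem 2

We may assume $R>0$. Choose $R<R'<1-h_2(p)$. Take $b$ large enough for Lemmas 1 and 5, and large enough that $R'bm\ge Rn$.

By Lemma 1(a) and Hoeffding's inequality, a $p$-noisy cue has at most $2\delta m$ blocks that are not good, with probability $1-o(1)$. The same bound holds for every cue with at most $2\delta m$ errors. Since $m=\Omega(n)$, this supplies $\alpha$.

Let $T\ge t_0+\lceil2n^\gamma/q\rceil$. Call a unit interval after $t_0$ successful if a latch flips in it, or if two rivals are active at its start. By Lemma 4, each interval is successful with conditional probability at least $q$. With probability $1-o(1)$, at least $n^\gamma$ intervals before $T$ are successful.

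If updates are tame and rounds are regular, two rivals are never active after $t_0$. All these successes are then latch flips, and Lemma 5 applies. A round is irregular with probability at most $2ne^{-\ln^2n}$ for large $n$. So all rounds up to a polynomial time are regular with probability $1-o(1)$.

*Uniform noise.* Take $M=1$. Almost surely every update is tame. Also $\omega=1/4$, so $q$ is a positive constant and $T$ can be taken polynomial. This proves part 1.

*Gaussian noise.* Use (2) with noise of variance $1/\ln n$. Multiplying the weights and thresholds by $\sqrt{\ln n}$ turns this into standard Gaussian noise. For large $n$,

$$\omega\ge n^{-1},\qquad \Pr(|\zeta|\ge M)\le2n^{-M^2/2}.$$

We may therefore take $T=n^{\gamma+4AM+1}$. The expected number of updates before time $T^K$ that are not tame is at most

$$2\,n^{\,1+K(\gamma+4AM+1)-M^2/2}.\tag{4}$$

Neither $A$ nor $\gamma$ depends on $M$. So (4) tends to zero for a large enough constant $M$. This proves part 2. ∎

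## VI. Discussion

For symmetric networks of bounded range, suitable internal noise raises the capacity from zero to the Shannon limit. No choice of weights or hidden neurons reproduces this gain without noise.

Equation (4) shows why the tail of the noise matters. The work of recall is done by $O(M)$ small fluctuations, whose joint cost in the exponent is linear in $M$. A failure requires one fluctuation of size $M$. Its cost is infinite for bounded noise and quadratic for Gaussian noise. For logistic noise it is only linear, and Theorem 1 shows that no other design can compensate. The common practice of treating Gaussian and logistic neurons as interchangeable can therefore change the capacity qualitatively.

The results have several limits. The patterns are designed rather than learned, and the constants are far too large for a biological model. Theorem 1 relies on symmetric weights and on the requirement that recall succeed from every hidden state. Finally, we have treated exact recall. We leave open whether Gaussian networks on a line, with bounded weights, can hold patterns approximately for very long times at rates near capacity.

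## Appendix A. Proof of Lemma 1

Choose $\epsilon,\beta>0$ and $R_1$ such that $p+3\beta<1/2$ and

$$R'/(1-\epsilon)^2<R_1<1-h_2(p+3\beta).$$

*Outer code.* We use the following result of Sipser and Spielman [13], with random regular graphs as the expanders. There is $\delta_0>0$ such that, for all large lengths $m_0$ divisible by a fixed integer, some binary linear code of rate at least $1-\epsilon$ has a bounded-degree parity-check graph on which bit flipping corrects any $\delta_0m_0$ errors in polynomial time. The graph and the decoder's workspace take $O(m_0\log m_0)$ bits.

Take $m_0$ divisible by $b^3$, and form the product of this code with itself. It has length $m=m_0^2$ and rate at least $(1-\epsilon)^2$. Put $\delta=\delta_0^2/3$.

Suppose an $m_0\times m_0$ array has at most $3\delta m$ errors. Then at most $\delta_0m_0$ of its rows have more than $\delta_0m_0$ errors. To recover one entry, decode the rows one at a time, keep only the relevant column, and decode that column. This takes polynomial time and $O(m_0\log m_0)=o(m)$ space.

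*Inner code.* Choose a uniformly random parity-check matrix with $b$ columns and $\lceil(1-R_1)b\rceil$ rows. For any error vector, the probability that a nonzero codeword lies within distance $(p+3\beta)b$ of it is at most

$$2^{(h_2(p+3\beta)-1+R_1)b}=o(1)\qquad(b\to\infty).$$

Fix a matrix for which this bound holds on average over the error vector. At least a $1/(b+1)$ fraction of all words are balanced. So some coset contains $2^k$ balanced words, with $k=R_1b-O(\log b)$. Let these words form $\mathcal A$.

Let $y$ be a $p$-noisy copy of $a\in\mathcal A$. Since $a$ is balanced, $\mathbb E\,\sigma(y)=0$. With probability $1-o(1)$, uniformly in $a$, we have

$$|\sigma(y)|\le\beta b,\qquad d(y,a)\le(p+\beta)b,\qquad d(y,a')>(p+3\beta)b$$

for all other $a'\in\mathcal A$. By the triangle inequality, $y$ is then good for $a$. This proves (a).

*Concatenation.* A pattern is specified by $k$ outer codewords. Its $j$th block is the word of $\mathcal A$ indexed by their $j$th bits. There are at least $2^{k(1-\epsilon)^2m}\ge2^{R'bm}$ patterns for large $b$. Blocks are decoded by a table of constant size, and applying the outer decoder $k$ times recovers any requested block. This proves (b). ∎

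## Appendix B. Proof of Theorem 3

We use a spatially discounted energy, an idea from the study of majority dynamics by Moran and by Ginosar and Holzman [17].

Without changing the dynamics, take the thresholds to be bounded and to lie in $\mathbb Z+\frac12$. Then $|h_i|\ge1/2$ always. Suppose two patterns as in the theorem differ at neuron $o$. Put $a_i=e^{-\epsilon\|i-o\|_\infty}$ and

$$H_o(s)=\sum_{i<j}W_{ij}\sqrt{a_ia_j}\,s_is_j-\sum_i\theta_ia_is_i.$$

Choose $\epsilon>0$ so that $(2r+1)^DB(e^{\epsilon r/2}-1)\le1/4$. Then every flip of a neuron $i$ increases $H_o$ by at least $a_i/4$.

There is a box $\Lambda$ around $o$, of size depending only on $D,r,B$, such that overwriting all neurons outside $\Lambda$ changes $H_o$ by at most $1/8$. Put $\epsilon_0=p^{|\Lambda|}$.

A $p$-noisy cue takes any prescribed values in $\Lambda$ with probability at least $\epsilon_0$, and the hidden state is arbitrary. So, for either pattern, every state of $\Lambda$ has an extension from which that pattern can be reached.

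Now alternate between the two patterns. Each time, overwrite the outside of $\Lambda$ with such an extension, and follow a trajectory to the chosen pattern. After the first stage, every stage flips $o$, and so increases $H_o$ by at least $1/4-1/8$. This is impossible, because $H_o$ is bounded. ∎

## References

[1] A. Karbasi, A. H. Salavati, A. Shokrollahi and L. R. Varshney, "Noise facilitation in associative memories of exponential capacity," arXiv:1403.3305, 2014.

[2] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, 1982.

[3] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625, 2014.

[5] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

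[6] S. Bravyi, D. Poulin and B. Terhal, "Tradeoffs for reliable quantum information storage in 2D systems," arXiv:0909.5200, 2009.

[7] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

[8] C. Gidney and T. Bergamaschi, "A constant rate quantum computer on a line," arXiv:2502.16132, 2025.

[9] A. C. C. Coolen, "Statistical mechanics of recurrent neural networks I. Statics," arXiv:cond-mat/0006010, 2000.

[10] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Comput.*, vol. 8, 1996.

[11] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[12] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Trans. Program. Lang. Syst.*, vol. 11, 1989.

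[15] J. W. Forrester, "Digital information storage in three dimensions using magnetic cores," *J. Appl. Phys.*, vol. 22, 1951.

[16] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[17] Y. Ginosar and R. Holzman, "The majority action on infinite graphs: strings and puppets," *Discrete Math.*, vol. 215, 2000.
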